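# Auction-Based Scheduling in Finite Cellular Systems: Guarantees for Every Equilibrium When a Few Apps Bid by Default

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated second-price scheduling auction of Manjrekar, Ramaswamy, Reddyvari and Shakkottai without a mean field approximation. Apps are queues with independent traffic, geometric lifetimes of mean $L$, and holding costs that are $m$-th powers of Lipschitz functions. They are assigned to cells at random after bidding. Suppose that each app, privately and with any probability $\eta>0$, follows a default bidding rule. We bound the holding cost in every Nash equilibrium, whatever the apps observe about past play.

For bounded i.i.d. traffic a fixed distance inside the capacity region, a queue-length default keeps the cost bounded independently of $L$, once the network has order $\eta^{-1}\log(L/\eta)$ channels. With order $\eta^{-1}L\log(L/\eta)$ channels and a default adapted to the traffic law, the $m$-th root of the cost is within $O(\sqrt L)$ of the full-information optimum. For identical apps with i.i.d. arrivals, quadratic costs and no fading, queues much longer than $\sqrt L$ then track those of longest-queue-first scheduling in mean square. Without default apps, the guarantees hold asymptotically if information is local, but they can require exponentially many cells in $L$.

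## I. Introduction

A base station that knows the queue lengths of its users can schedule them well. Max-weight scheduling supports every traffic load inside the capacity region [2], and with equal channel rates it reduces to longest-queue-first (LQF). On the uplink, however, queue lengths are private, and a user gains by overstating them.

Manjrekar *et al.* [1] proposed to sell each slot in a second-price auction. They asked whether the resulting schedule would resemble LQF and inherit the performance of scheduling with full information. They showed that a mean field equilibrium (MFE) exists and implements LQF. They also showed that its strategy is an approximate equilibrium when the number of cells tends to infinity with the lifetime fixed.

This leaves open what happens in the game that is actually played. An app lives for many slots, and its bids affect what others do later. The finite game can therefore have equilibria built on collusion and punishment, which the mean field model does not see.

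Our objective is to bound the cost of *all* equilibria of the finite game, with the auction unchanged. We show that it suffices for a small random fraction of the apps to follow a default rule, such as the factory setting of the phone's bidding software.

### Mean Field Games and Finite Games

The approximation theorems for mean field auctions in [1], [3] start from an MFE and produce one approximate equilibrium of the finite game. They do not constrain its other equilibria. Those can be far from competitive, even with many players [4] or anonymous random matching [5].

Swinkels [6] and Feldman *et al.* [7] prove that all equilibria of large *one-shot* auctions are nearly efficient when participation is uncertain. Sequential auctions, in contrast, can have very inefficient equilibria [8]. For strategic queues that compete without prices, Gaitonde and Tardos [9] show that equilibria in fixed randomized strategies are stable given $e/(e-1)$ times the centrally required capacity. We know of no earlier throughput or cost optimality theorem that covers all history-dependent equilibria of an auction among queues.

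The closest idea to ours is due to Sugaya and Wolitzky [10], [11]. In large repeated games, they show that rare commitment types defeat the folk theorem if the commitment action earns more than the population average. Our game has private, evolving states, and its bids are unbounded. Our main step is to construct a dynamic rule that obtains any feasible pattern of service while paying little more than the population average, against arbitrary opposing strategies.

We also use Border's inequalities [12], Neely's drift-plus-penalty method [13], and the cancellation of revenue familiar from smoothness proofs [7]. Following a privately simulated policy is an idea used for restless bandits in [14].

### Overview of Paper

Section II defines the game. Section III expresses both the feasible allocations and the revenue of the auction through one convex function. Section IV states the two main theorems, on throughput and on cost, and Section V proves them.

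Section VI compares equilibrium queues with LQF queues for identical apps with quadratic costs. Section VII removes the default apps. Under local information the bounds then survive for a very large number of cells. An example shows that this number must be exponential in the lifetime, whereas with default apps a logarithmic number gives the throughput guarantee.

## II. Finite Game Model

There are $N\ge1$ cells and $n=NM$ phones. Each cell has $\tilde M$ channels, where $1\le\tilde M<M$. The total number of channels is $W=N\tilde M$.

Each phone runs one app. After every slot, each app independently terminates with probability $1-\beta$ and is replaced by a new one. We assume $\beta\in[1/2,1)$ and write $L=1/(1-\beta)$. All apps are new in slot $0$.

Let $a_{i,t}$ be the age of the app on phone $i$, equal to $0$ in its first slot. Since $\mathbb P(a_{i,t}>x)\le e^{-x/L}$,

$$\|a_{i,t}\|_p\le pL\qquad(p\ge1).\tag{1}$$

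We drop indices when no confusion can result.

*Auction System:* In slot $t$, each app submits a bid $X_{i,t}\ge0$. The phones are then partitioned uniformly at random into $N$ cells of size $M$, independently of the past. In each cell the $\tilde M$ highest bidders win and pay the highest losing bid. Ties are broken by a fresh random order.

Let $S_{i,t}$ be the indicator of winning and $P_{i,t}$ the payment. The case $\tilde M=1$ is the second-price auction of [1]. The case $N=1$ is a single cell with no mobility.

*Queueing System:* The *traffic* of an app consists of a type $\tau$, an initial backlog $R\ge0$, and, for each slot of its life, a channel rate $\mu\in[0,1]$ and an arrival $A\ge0$. Traffic is i.i.d. across apps and independent of lifetimes. Within one app it may be arbitrarily correlated over time. The rate is seen before bidding and the arrival comes after service, so that

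$$Q_{t+1}=(Q_t-\mu_tS_t)^++A_t .$$

**Assumption 1.** For some $m\ge1$, the holding cost per slot is $C(q)=g_\tau(q)^m$, where each $g_\tau$ is nondecreasing and 1-Lipschitz with $g_\tau(0)=0$. The $m$-th moments of $R$ and of the arrivals are uniformly bounded.

This assumption is in force throughout. It covers weighted power costs, after a choice of currency, as well as nonconvex costs that saturate. Let $B_a$ be the backlog at age $a$ of an app that is never served. Then $\mathbb E B_a^m=O((1+a)^m)$.

### A. Agent's decision problem

An app is identified by its phone and its slot of birth. It minimizes the expected sum of $C(Q)+P$ over its life.

It knows its own traffic so far and its own bids and wins. It may also receive arbitrary signals about births, everyone's traffic so far, past bids, past cell assignments, past outcomes and extraneous random variables. It remembers what it has observed. It cannot foresee future randomness, including the cell assignment of the current slot, and it cannot see other apps' private coins.

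A *rule* is a strategy that uses only the phone index, the time, private coins, and the app's own traffic and wins. Each app is independently a *default app* with probability $\eta$, in which case it follows a given rule. Otherwise it is *strategic*. Signals do not depend directly on this status, though others may infer it from behavior.

**Definition 1.** An *equilibrium* is a Nash equilibrium among the strategic apps.

We require no symmetry, stationarity or restriction on overbidding. In particular, all perfect Bayesian equilibria are included.

Our bounds also hold if bids are confined to sets that contain the bids of the rule used in the proof. For such discretized games, existence is standard. The proof is in the Appendix.

**Lemma 1.** *Suppose that traffic and signals take finitely many values in each slot. Suppose also that bids in slot $t$, including default bids, lie in a finite set bounded by a polynomial in $t$. Then an equilibrium exists.*

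### B. Full-information benchmark

For a process $f_{i,t}$, write

$$\langle f\rangle_T=\frac1{nT}\sum_{t<T}\sum_{i}\mathbb E f_{i,t}.$$

The holding cost of a strategy profile is $J=\limsup_T\langle C(Q)\rangle_T$.

A *scheduler* sees the entire history and the current cell assignment, and serves at most $\tilde M$ apps per cell. It may randomize. Let $J^*(\delta)$ be the infimum of $J$ over schedulers when every arrival $A$ is increased to $A+\delta$. The full-information optimum is $J^*=J^*(0)$.

The throughput result uses one more assumption. Call a scheduler *static* if it depends only on the current types, rates and cell assignment.

**Assumption 2 (margin $\delta$).** There are finitely many types, and $R,A\le1$. Given the type, the pairs $(\mu,A)$ are i.i.d. over slots and independent of $R$. Some static scheduler has $\mathbb E[\mu S\mid\tau]\ge\mathbb E[A\mid\tau]+\delta$ for every phone and type.

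A positive margin is the usual condition that the load lie strictly inside the capacity region. If the best margin is negative, every scheduler has mean queue length of order $L$. Indeed, averaging a scheduler over time and relabelings of the phones gives a static one, so some type has a fixed service deficit. The mean backlog of that type satisfies $q_{t+1}\ge\beta(q_t+\text{arrivals}-\text{service})$.

## III. Properties of the Auction

For $1\le k\le n$, let $\pi_k$ be the probability that a given phone shares its cell with fewer than $\tilde M$ of $k-1$ other given phones. This is the probability that the $k$-th highest bidder in the network wins. Set $\pi_0=1$.

The sequence $\pi_k$ is nonincreasing. Two given phones share a cell with probability at most $1/N$. Using Markov's inequality for the second bound,

$$\pi_{k+1}\ge\pi_k-\frac1N,\qquad \pi_k\ge1-\frac{k-1}{W}\quad(k\ge 1).\tag{2}$$

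Define

$$F(y)=\sum_{k=1}^n(\pi_k-y)^+,\qquad y\in[0,1].$$

The function $F$ is convex and nonincreasing, and $F(1)=0$. By (2),

$$F(y)\ge\int_0^W(1-y-s/W)^+\,ds=\tfrac12W(1-y)^2.\tag{3}$$

The first lemma is the necessity half of Border's condition [12].

**Lemma 2.** *Let $p_i$ be the probability that a scheduler serves phone $i$, given the history just before the cell assignment. Then $\sum_i(p_i-y)^+\le F(y)$ for all $y\in[0,1]$.*

*Proof.* For a set $H$ of phones, adding its members one at a time gives

$$\mathbb E\sum_{\text{cells }c}\min\{\tilde M,|H\cap c|\}=\sum_{k=1}^{|H|}\pi_k.\tag{4}$$

The left side bounds $\sum_{i\in H}p_i$. Take $H=\{i:p_i>y\}$ and subtract $|H|y$. ∎

The same function gives the revenue. Let $Y_i$ be the $\tilde M$-th highest opposing bid in the cell of phone $i$. This is the price that $i$ pays if it wins, so

$$P_i=X_iS_i-(X_i-Y_i)^+.\tag{5}$$

**Lemma 3.** *Fix any bids. Let $k(x)=|\{j:X_j>x\}|$ and $G_i(x)=\mathbb P(Y_i\le x)$, the probability being over the cell assignment. Then:*

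1. *$G_i(x)=\pi_{k(x)}$ for $x<X_i$, and $G_i(x)\ge\pi_{k(x)}-1/N$ for all $x\ge0$.*
2. *$\mathbb E\sum_iP_i=\int_0^\infty F(\pi_{k(x)})\,dx$.*

*Proof.* We have $Y_i\le x$ exactly when fewer than $\tilde M$ others in the cell bid above $x$. Thus $G_i(x)$ equals $\pi_{k(x)}$ if $X_i>x$, and $\pi_{k(x)+1}$ otherwise. Statement 1 follows from (2) and $\pi_0=\pi_1$.

By (4), the expected number of winners with bids above $x$ is $\sum_{j=1}^{k(x)}\pi_j$. Also, $\mathbb E(X_i-Y_i)^+=\int_0^{X_i}G_i(x)\,dx$. Hence (5) gives

$$\mathbb E\sum_iP_i=\int_0^\infty\Big(\sum_{j=1}^{k(x)}\pi_j-k(x)\pi_{k(x)}\Big)dx=\int_0^\infty F(\pi_{k(x)})\,dx.\qquad∎$$

Finally, a random sample of feasible targets remains feasible after a small reduction, for all $y$ at once.

**Lemma 4.** *Let $\delta,\eta\in(0,1]$. Let $u_1,\dots,u_n\in[0,1]$ be independent, with $\sum_i\mathbb E(u_i-y)^+\le F(y)$ on $[0,1]$. Let $D_i$ be i.i.d. Bernoulli$(\eta)$, independent of the $u_i$. Then, except with probability at most $(8/\delta)e^{-\eta W\delta^2/256}$,*

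$$\frac1\eta\sum_iD_i\,(u_i-\delta/4-y)^+\le F(y)\quad\text{for all }y\in[0,1].\tag{6}$$

*Proof.* Put $h=\delta/8$, and fix $z\in\{h,2h,\dots\}$ with $z<1-h$. Define

$$U=\sum_i\frac{D_i(u_i-z-h)^+}{1-z},\qquad b=\frac{\eta F(z)}{1-z},\qquad\theta=\frac h{1-z}.$$

The summands of $U$ are independent and lie in $[0,1]$. Convexity and $F(1)=0$ give $F(z+h)\le(1-\theta)F(z)$, so $\mathbb EU\le(1-\theta)b$. The Chernoff bound and (3) yield

$$\mathbb P(U\ge b)\le e^{b(\theta+\ln(1-\theta))}\le e^{-b\theta^2/2}\le e^{-\eta Wh^2/4}.$$

There are fewer than $1/h$ such points $z$. Suppose that $U<b$ at all of them. For $y<1-2h$, choose a grid point $z\in(y,y+h]$. The left side of (6) is then at most $F(z)\le F(y)$. For $y\ge1-2h$, it is zero. ∎

## IV. Efficiency of All Equilibria

Fix $\eta,\delta\in(0,1]$. Both theorems require

$$W\ \ge\ \frac{512(m+1)}{\eta\delta^2}\,\ln\frac{34L}{\eta\delta}.\tag{7}$$

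We have not optimized the constants.

**Theorem 5 (Throughput).** *Suppose that Assumption 2 and (7) hold, and that default apps bid $\mu Q^{m+1}$. Then every equilibrium satisfies*

$$J\le\big(34(m+1)\big)^{m+1}\delta^{-m}.$$

Thus the cost is bounded independently of the lifetime throughout the interior of the capacity region. The default bid is a max-weight weight. It uses no knowledge of arrival rates, prices, lifetimes or the size of the network.

**Theorem 6 (Cost).** *There is a default rule such that, whenever (7) holds, every equilibrium satisfies*

$$J^{1/m}\le J^*(\delta)^{1/m}+\frac{35m}\delta\le (J^*)^{1/m}+m\delta L+\frac{35m}{\delta}.$$

*The rule depends on $\delta$, the system parameters, the costs and the traffic law. It does not depend on $\eta$, the signals or the equilibrium. For $\delta=L^{-1/2}$, the bound reads*

$$J^{1/m}\le(J^*)^{1/m}+36m\sqrt L.\tag{8}$$

By (8), the ratio of the worst equilibrium cost to $J^*$ tends to one whenever $(J^*)^{1/m}/\sqrt L\to\infty$.

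For example, take $C(q)=q^m$. Then $(J^*)^{1/m}$ is of order at least $L$ if the network is overloaded, or if apps start with files of size proportional to $L$. In these cases the ratio is $1+O(L^{-1/2})$.

## V. Efficiency: Proof

We first show that default apps obtain the service they need at little more than the average payment. We then use the fact that a strategic app can imitate a default app. When the two inequalities are combined, the revenue cancels.

### A. A bound for drift rules

*Step 1: Plans, drift rules and shadows*

Let $\mathcal G_t$ contain everything that has happened before the channel rates of slot $t$ are drawn. This includes the status, type and initial backlog of each app present in slot $t$.

**Definition 2.** A *plan* gives each app an initial value $Z_0\in[0,1]$, known at birth. In each slot it gives a target $u\in[0,1]$, known before the auction, and a demand $d\in[-1,1]$, known by the end of the slot. These depend only on the phone index, the time, and the app's own age, traffic and private coins. We require:

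- **(P1)** $\sum_i\mathbb E(u_{i,t}-y)^+\le F(y)$ for all $t$ and $y\in[0,1]$.
- **(P2)** $\mathbb E[d_{i,t}-\mu_{i,t}u_{i,t}\mid\mathcal G_t]\le-\delta$ for all $i,t$.

A plan does not use auction outcomes. Hence, in each slot, the targets of different phones are independent of each other and of the apps' statuses.

Given a plan, $\kappa>0$ and $r\in[1,m+1]$, the *drift rule* keeps a counter $Z$, started from $Z_0$. It bids and updates according to

$$\hat X=\kappa\mu Z^r,\qquad Z'=\big((Z-\mu\hat S)^++d\big)^+,\tag{9}$$

where $\hat S$ indicates a win. At age $a$ we have $Z\le a+1$.

Attach to every app a *shadow*. It has the same traffic and runs the drift rule against the opposing bids that the app actually meets, with the same tie order. It does not affect the game. Its queue and payment are $\hat Q$ and $\hat P$. We consider two cases.

- **(a)** Default apps use the drift rule, and so coincide with their shadows. Put $w=1/\eta$ for default apps and $w=0$ for the others.
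- **(b)** There are no default apps, and $N\ge4/\delta$. Put $w=1$ for all apps, and read $\eta$ as $1$ in (6) and (7).

Case (b) is needed only in Section VII.

*Step 2: The drift rule pays little more than the average*

**Lemma 7.** *Assume (7). In either case, for every strategy profile and every $T$,*

$$\Big\langle w\Big(\hat P+\frac{\kappa\delta}4Z^r\Big)\Big\rangle_T\le\langle P\rangle_T+\frac{\kappa\delta}4\Big(\frac{34r}\delta\Big)^r .$$

*Proof.* Let $\Phi(z)=\kappa(z^+)^{r+1}/(r+1)$. Then $\Phi(Z')=\Phi(Z+\Delta)$, where

$$\Delta=d-\mu\hat S+(\mu\hat S-Z)^+\in[-2,1].$$

We have $Z^r(\mu\hat S-Z)^+\le1/4$, and $\Phi''\le\kappa r(Z+1)^{r-1}$ below $Z+1$. Taylor's formula gives

$$\Phi(Z')-\Phi(Z)\le\kappa Z^rd-\hat X\hat S+\kappa/4+2\kappa r(Z+1)^{r-1}.$$

Sum this over the slots of one app before time $T$. The left side telescopes to at least $-\Phi(Z_0)\ge-\kappa/2$. Add the payments, using (5) for the shadow. Since $\hat Xu=\kappa Z^r\mu u$, we obtain

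$$\sum\hat P\le\sum\Big[\kappa Z^r(d-\mu u)+\big(\hat Xu-(\hat X-Y)^+\big)+3\kappa r(Z+1)^{r-1}\Big].\tag{10}$$

Multiply by $w$, sum over apps, and take expectations. By (P2), the first term contributes at most $-\kappa\delta\langle wZ^r\rangle_T$.

For the second term, condition on everything before the cell assignment of slot $t$. Its conditional mean is

$$\int_0^{\hat X_i}\big(u_i-G_i(x)\big)\,dx\le\frac{\kappa\delta}2Z_i^r+I_i,\qquad I_i:=\int_0^{\hat X_i}\big(u_i-\delta/4-\pi_{k(x)}\big)^+dx,$$

whenever $w_i>0$. This follows from Statement 1 of Lemma 3. In case (a) we have $\hat X_i=X_i$, and in case (b) we have $1/N\le\delta/4$.

By (P1), Lemma 4 applies to the targets of slot $t$. On the event (6), Statement 2 of Lemma 3 gives

$$\sum_iw_iI_i\le\int_0^\infty F(\pi_{k(x)})\,dx=\mathbb E\Big[\sum_iP_i\ \Big|\ \text{bids}\Big].$$

Because (6) holds for all $y$ simultaneously, this is valid however the bids are correlated with the targets and statuses.

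Off that event, we use $I_i\le\kappa(a_i+1)^r$. By Cauchy–Schwarz, (1) and (7), the expected contribution per phone is at most

$$\kappa(3rL)^r\Big(\frac8{\eta\delta}\Big)^{1/2}\Big(\frac{\eta\delta}{34L}\Big)^r\le\frac{\kappa r^r}4\le\frac{\kappa\delta}4\Big(\frac r\delta\Big)^r.$$

For the third term of (10), we claim that

$$3r(z+1)^{r-1}\le\frac\delta4z^r+\frac\delta4\Big(\frac{33r}\delta\Big)^r\qquad(z\ge0).$$

If $z<r$, this follows from $z+1\le2r$. If $z\ge r$, then $(z+1)^{r-1}\le ez^{r-1}$, so the left side is at most $\frac\delta4z^{r-1}(33r/\delta)$. This is at most $\frac\delta4\max\{z,33r/\delta\}^r$.

The coefficients of $\kappa\langle wZ^r\rangle_T$ add up to $-\delta+\delta/2+\delta/4=-\delta/4$. Since $33^r+1\le34^r$, the lemma follows. ∎

*Step 3: Imitation*

**Lemma 8.** *In case (a), every equilibrium satisfies*

$$\langle C(Q)+P\rangle_T\le\big\langle w\,(C(\hat Q)+\hat P)\big\rangle_T+O(1/T),$$

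*and the right side is finite.*

*Proof.* Fix an app. Let $\Gamma$ be its lifetime cost and $\hat\Gamma$ that of its shadow. If the app is strategic and deviates to the default rule, then traffic, signals and bids have the same joint law as when it is a default app. This includes all reactions of the other apps. The equilibrium condition therefore gives

$$\mathbb E\Gamma\le\mathbb E[\Gamma\mid\text{default}]=\mathbb E[w\hat\Gamma].$$

Sum over the apps born before $T$. The left side includes all costs incurred before $T$.

At age $a$, a shadow has expected cost at most $c(a)=\mathbb EB_a^m+\kappa(a+1)^r$, which grows polynomially. So the right side is finite. Its part incurred from slot $T$ onward is at most $n\sum_aa\beta^ac(a)$, which does not depend on $T$. Divide by $nT$. ∎

In particular, $\langle P\rangle_T$ is finite. It cancels between Lemmas 7 and 8, leaving

$$J\le\limsup_T\Big\langle w\Big(C(\hat Q)-\frac{\kappa\delta}4Z^r\Big)\Big\rangle_T+\frac{\kappa\delta}4\Big(\frac{34r}\delta\Big)^r.\tag{11}$$

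### B. Proof of Theorem 5

Take $Z_0=R$ and $d=A$. Let $u$ be the probability that the static scheduler of Assumption 2 serves the phone, given its own type and rate. Lemma 2 and Jensen's inequality give (P1), and the margin gives (P2).

With $\kappa=1$ and $r=m+1$, we have $Z=\hat Q$, and (9) is the stated default bid. The targets appear only in the analysis. Since $C(z)-\frac\delta4z^{m+1}\le(4/\delta)^m$, inequality (11) gives

$$J\le\Big(4^m+\tfrac14\big(34(m+1)\big)^{m+1}\Big)\delta^{-m}\le\big(34(m+1)\big)^{m+1}\delta^{-m}.\qquad∎$$

### C. Proof of Theorem 6

Put $v=J^*(\delta)^{1/m}+1$. Fix a scheduler whose cost, with arrivals $A+\delta$, is at most $v^m$.

An app born on phone $i$ in slot $s$ privately simulates the whole network under this scheduler, with all arrivals increased by $\delta$. It draws a fictitious history of the slots before $s$. From slot $s$ onward, it places itself, with its real traffic, on phone $i$. It draws the other phones' data and the cell assignments from its own coins.

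Let $\tilde Q$ and $\tilde S$ be its simulated queue and service indicator. Let $u$ be the probability that $\tilde S=1$, given the simulation just before the simulated cell assignment. Set

$$Z_0=0,\qquad d=\mu\tilde S-\delta.$$

Condition (P2) holds with equality. Terminations are independent of everything else. Hence, for each $i$ and $t$, the simulation held by phone $i$ has the law of the network under the chosen scheduler. Lemma 2 then gives (P1). Since the weights $w$ are independent of the simulations, we also have $\limsup_T\langle wC(\tilde Q)\rangle_T\le v^m$.

We claim that $\hat Q\le\tilde Q+Z$. This holds at birth. By (9), $Z'\ge0$ and $Z'\ge Z-\mu\hat S+\mu\tilde S-\delta$. If the claim holds in one slot, it follows that

$$(\hat Q-\mu\hat S)^++A\le(\tilde Q-\mu\tilde S)^++A+\delta+Z',$$

which is the claim for the next slot.

Put $b=34m/\delta$ and $\xi=b/(v+b)$. By Assumption 1 and convexity,

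$$C(\hat Q)\le\big(g_\tau(\tilde Q)+Z\big)^m\le(1-\xi)^{1-m}C(\tilde Q)+\xi^{1-m}Z^m.$$

Choose $r=m$ and $\kappa=4\xi^{1-m}/\delta$. Then (11) gives

$$J\le(1-\xi)^{1-m}v^m+\xi^{1-m}b^m=(v+b)^m,$$

which implies the first inequality of the theorem.

Finally, adding $\delta$ to every arrival while keeping all scheduling decisions raises a queue of age $a$ by at most $\delta a$. Minkowski's inequality and (1) give $J^*(\delta)^{1/m}\le(J^*)^{1/m}+m\delta L$. ∎

## VI. Approximation Results: Equilibria and LQF

We now ask whether equilibrium queues resemble those of LQF, which serves the $\tilde M$ longest queues in each cell. Let $Q^{\rm LQF}$ be the queues that LQF would produce from the same traffic, terminations and cell assignments.

**Theorem 9.** *Suppose that there is one type, $C(q)=q^2$, $\mu\equiv1$, and the arrivals are i.i.d. and independent of $R$. Any strategy profile with $\sqrt J\le\sqrt{J^*}+73\sqrt L$ satisfies*

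$$\limsup_T\big\langle(Q-Q^{\rm LQF})^2\big\rangle_T^{1/2}\le13\,(LJ^*)^{1/4}+75\sqrt L.$$

*In particular, this holds for every equilibrium to which (8) applies.*

The right side is $o(\sqrt{J^*})$ when $J^*/L\to\infty$. For instance, queues of order $L$ differ from their LQF counterparts by $O(L^{3/4})$ in root mean square.

*Proof.* Allow each cell to choose a fractional service vector in

$$\mathcal K=\Big\{s\in[0,1]^M:\sum_i s_i\le\tilde M\Big\}.$$

*Water-filling* chooses the Euclidean projection $\bar s$ of the cell's queue vector $q$ onto $\mathcal K$. Explicitly, $\bar s_i=\min\{1,(q_i-\theta)^+\}$, where $\theta\ge0$ is the smallest value for which $\sum_i\bar s_i\le\tilde M$. Let $\bar Q$ be the resulting queue process.

*Step 1: Water-filling is optimal over every horizon.* Put $\bar y=q-\bar s\ge0$. For all $s\in\mathcal K$ and $x\ge0$,

$$\sum_i(\bar y_i-x)^+\le\sum_i(q_i-s_i-x)^+.$$

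Indeed, the left side equals $\sum_i(q_i-1-x)^+$ if $x\ge\theta$, and $\sum_i(q_i-x)^+-\tilde M$ if $x<\theta$. Summing over cells shows that $\bar y$ is weakly submajorized by $(q-s)^+$. Therefore $\bar y$ minimizes every symmetric, convex, nondecreasing function of the residual queues [15, Ch. 3].

The finite-horizon value functions satisfy $V_0=0$ and

$$V_{k+1}(q)=\|q\|^2+\mathbb E\min_sU_k\big((q-s)^+\big).$$

Here the expectation is over cell assignments, and $U_k$ is the expectation of $V_k$ after arrivals and terminations. By induction, $V_k$ and $U_k$ are symmetric, convex and nondecreasing. So water-filling is optimal.

*Step 2: Nearly optimal queues are close to $\bar Q$.* Consider the nonanticipating, square-integrable processes that equal $R$ at birth and satisfy $Q_{t+1}\ge(Q_t-s_t)^++A_t$ for some nonanticipating fractional service. They form a convex set, which contains the queue process of the game.

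By Step 1 and monotonicity, $\bar Q$ is the point of least norm in this set. Hence

$$\langle(Q-\bar Q)^2\rangle_T\le\langle Q^2\rangle_T-\langle\bar Q^2\rangle_T.\tag{12}$$

The limit $\bar J=\lim_T\langle\bar Q^2\rangle_T$ exists. To see this, note that $q\mapsto q-\bar s$ is nonexpansive. Two copies driven by the same randomness therefore contract in mean square by a factor $\beta$ per slot. Start one copy from the law of $\bar Q_j$. Since second moments are uniformly bounded, $(\mathbb E\|\bar Q_t\|^2)^{1/2}$ and $(\mathbb E\|\bar Q_{t+j}\|^2)^{1/2}$ differ by $O(\beta^{t/2})$, uniformly in $j$. Step 1 also gives $\bar J\le J^*$.

*Step 3: LQF is close to $\bar Q$.* In one cell, let $q,s$ be the queues and service under LQF. Let $\bar q,\bar s$ be those under water-filling, and put $\bar y=\bar q-\bar s$.

Over $\mathcal K$, the vector $s$ maximizes the inner product with $q$, and $\bar s$ maximizes the inner product with $\bar y$. Thus $(q-\bar y)\cdot(s-\bar s)\ge0$, and

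$$\begin{aligned}\|(q-s)^+-\bar y\|^2&\le\|q-\bar y-s\|^2\\&=\|q-\bar q\|^2-2(q-\bar y)\cdot(s-\bar s)+\|s\|^2-\|\bar s\|^2\\&\le\|q-\bar q\|^2+\tilde M.\end{aligned}$$

Arrivals preserve the difference between the two systems, and a termination erases one coordinate of it. So $E_t=\mathbb E\|Q_t^{\rm LQF}-\bar Q_t\|^2$ satisfies $E_{t+1}\le\beta(E_t+W)$, which gives

$$\langle(Q^{\rm LQF}-\bar Q)^2\rangle_T\le L.\tag{13}$$

Since LQF is a scheduler, (13) implies $\sqrt{J^*}\le\sqrt{\bar J}+\sqrt L$. Therefore $\sqrt J\le\sqrt{\bar J}+74\sqrt L$, and $J-\bar J\le148\sqrt{LJ^*}+74^2L$. The theorem follows from (12), (13) and the triangle inequality. ∎

## VII. The Game without Default Apps

Now let $\eta=0$, as in [1]. Call information *local* if a phone's signals depend on bids and outcomes only through those of the cells it has visited. They may still depend on exogenous variables. The information structure of [1] is local.

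**Theorem 10.** *Fix $M,\tilde M,\beta$, $\delta\in(0,1]$, the costs and the traffic law. There are numbers $e_N\to0$ with the following property. Suppose that information is local, $N\ge4/\delta$, and (7) holds with $1$ in place of $\eta$. Then every equilibrium satisfies*

$$J\le\big(J^*(\delta)^{1/m}+35m/\delta\big)^m+e_N.$$

*If also Assumption 2 holds and $\ln N\ge K_mL\ln L\ln M$, where $K_m$ depends only on $m$, then*

$$J\le\big(34(m+1)\big)^{m+1}\delta^{-m}+1.$$

For large $N$, Theorem 9 therefore also applies to every equilibrium of this game, under that theorem's traffic assumptions.

*Proof.* Lemma 7 holds in case (b), so it suffices to replace Lemma 8. We use the interaction sets of [16], as in [1].

Let an app born on phone $i$ in slot $s$ deviate to the drift rule. Couple this play with equilibrium play, using the same exogenous randomness and the same coins. Put $H_s=\{i\}$, and let $H_{t+1}$ be the union of the cells of slot $t$ that meet $H_t$. Then $|H_{s+j}|\le M^j$. By locality, phones outside $H_t$ make the same bids in slot $t$ in both plays.

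Given the past, phone $i$ meets another member of $H_t$ in slot $t$ with probability at most $|H_t|/N$. Take $h=\lfloor\ln N/(2\ln M)\rfloor$. The probability of any such meeting during the app's life is at most

$$\beta^h+M^h/N\le p_N:=3N^{-1/(2L\ln M)}.$$

If there is no such meeting, the deviator's cost equals that of its shadow in equilibrium play. In all cases its cost is at most

$$\Xi=\sum_{a<\ell}\big(B_a^m+\kappa(a+1)^r\big),$$

where $\ell$ is its lifetime. In Section V-C, $\kappa$ is bounded uniformly in $N$, because $J^*(\delta)$ is at most the cost of never serving. Replace $\kappa$ by this bound in $\Xi$. Then $\Xi$ is integrable and its law does not depend on $N$. Hence

$$e_N:=\sup\{\mathbb E[\Xi\mathbf 1_E]:\mathbb P(E)\le p_N\}\to0.$$

The equilibrium condition gives $\mathbb E\Gamma\le\mathbb E\hat\Gamma+e_N$. So Lemma 8, and with it (11), holds with an additional term $e_N$. Sections V-B and V-C now apply.

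For the rule of Section V-B, we have $\Xi\le2\ell^{m+2}$. By Cauchy–Schwarz, the additional term is at most $2((2m+5)L)^{m+2}\sqrt{p_N}$. This is at most $1$ under the stated condition on $N$. ∎

The exponential dependence on $L$ cannot be removed. The next example adapts Kandori's contagion strategies [5].

**Theorem 11.** *There is a system with $M=2$, $\tilde M=1$, $C(q)=q$, margin $1/8$ and local information that, whenever $L\ge8\log_2n+11$, has an equilibrium with $J\ge(L-1)/16$.*

*Proof.* Let $\mu\equiv1$. With probability $1/4$ an app is *busy*, with $R=A=3/4$. Otherwise it has no traffic. Giving priority to busy apps, with random ties, serves them at rate $7/8$ and the others at rate $3/8$. So the margin is $1/8$.

Each phone sees the opposing bid in its cell, and its later apps inherit this information. A phone is *alerted* once it has seen a positive opposing bid. Let unalerted phones bid $0$ and alerted phones bid $L$.

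Along this profile, everyone bids $0$ and is served with probability $1/2$. A busy app of age $a$ has mean queue at least $a/4$. The mean age tends to $L-1$, so $J\ge(L-1)/16$.

Apps without traffic have zero cost and cannot improve. For a busy app, each unit of work removed saves $L-1$ in expected holding cost. Conforming from any slot onward saves at least $(L-1)\cdot\frac38L$.

Suppose instead that the app makes its first positive bid, which alerts its partner. Let $k\ge1$ count the alerted phones among the other $n-1$.

- While $k\le(n-1)/2$, the number they newly alert in a slot lies in $[0,k]$ and has mean at least $k/2$. Since $\log_2(1+x)\ge x$ on $[0,1]$, the drift of $\log_2k$ is at least $1/2$. This phase lasts at most $2\log_2n$ slots on average.
- Afterwards, the expected number of unalerted phones at least halves in each slot. This phase lasts at most $\log_2n+3$ slots on average.

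Both bounds hold whatever the deviator does later. Once all others are alerted, a win costs $L$ and saves at most $L-1$. The deviator's net saving is therefore at most $(L-1)(3\log_2n+4)$. Under the stated condition, this is no more than the saving from conforming. ∎

## VIII. Discussion and Concluding Remarks

The mean field analysis of [1] suggested that auctions can match scheduling with full information. We have shown this for all equilibria of the finite game, up to explicit errors, provided that either a few apps follow a default rule or information is local and the network is very large.

These two conditions lead to very different network sizes. In the system of Theorem 11, ruling out queues of order $L$ requires $2^{\Omega(L)}$ cells when every app is strategic. With any fixed fraction of default apps, $O(\log L)$ cells suffice by Theorem 5, even if all bids are published.

The results have limits. The additive error in Theorem 6 does not vanish for fixed $L$, so we do not prove that equilibria converge exactly to an MFE. The default rule in that theorem needs the traffic law and a nearly optimal scheduler to simulate. For $N>1$ we rely, as [1] does, on a fresh cell assignment in every slot. Finally, the equilibrium in Theorem 11 is a Nash equilibrium that we do not claim to be perfect, and it uses more local information than [1] provides.

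## References

[1] M. Manjrekar, V. Ramaswamy, V. Reddyvari and S. Shakkottai, "A mean field game approach to scheduling in cellular systems," arXiv:1309.1220.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[3] K. Iyer, R. Johari and M. Sundararajan, "Mean field equilibria of dynamic auctions with learning," *Management Science*, vol. 60, 2014.

[4] E. J. Green, "Noncooperative price taking in large dynamic markets," *J. Economic Theory*, vol. 22, 1980.

[5] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, vol. 59, 1992.

[6] J. M. Swinkels, "Efficiency of large private value auctions," *Econometrica*, vol. 69, 2001.

[7] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis, "The price of anarchy in large games," arXiv:1503.04755.

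[8] M. Feldman, B. Lucier and V. Syrgkanis, "Limits of efficiency in sequential auctions," arXiv:1309.2529.

[9] J. Gaitonde and É. Tardos, "Virtues of patience in strategic queuing systems," arXiv:2011.10205.

[10] T. Sugaya and A. Wolitzky, "A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information," *American Economic Review*, vol. 110, 2020.

[11] T. Sugaya and A. Wolitzky, "Bad apples in symmetric repeated games," *Theoretical Economics*, vol. 18, 2023.

[12] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, 1991.

[13] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," arXiv:2306.00196.

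[15] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[16] C. Graham and S. Méléard, "Chaos hypothesis for a system interacting through shared resources," *Probability Theory and Related Fields*, vol. 100, 1994.

[17] D. Fudenberg and D. Levine, "Subgame-perfect equilibria of finite- and infinite-horizon games," *J. Economic Theory*, vol. 31, 1983.

## Appendix: Proof of Lemma 1

We use the truncation argument of [17]. Treat default apps as moves of nature. The game stopped at slot $T$ is finite and has perfect recall, so it has an equilibrium in behavior strategies. There are countably many information sets, each with finitely many actions. A diagonal subsequence of these equilibria therefore converges at every information set.

For an app born in slot $s$, the expected cost incurred after slot $T'$ is at most $\sum_{t>T'}\beta^{t-s}\operatorname{poly}(t)$, uniformly over strategy profiles. Its expected cost is thus a uniform limit of continuous functions of the profile. The equilibrium inequalities pass to the limit. ∎

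When traffic is finite-valued, both rules of Section V make finitely many bids in slot $t$, all at most $\kappa(t+1)^r$. Bid sets that satisfy Lemma 1 and contain these bids therefore exist.
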